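# Uniform-in-Time Propagation-of-Chaos in Deep ResNets and Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study residual networks of depth $L$, with $M$ units (neurons or attention heads) per layer and embedding dimension $D$, trained by gradient flow in the feature-learning regime. Existing rates of convergence to the infinite-size limit hold for a bounded amount of training. We prove a rate that holds for all of training. If the excess loss of the limit satisfies $\int_0^\infty\sqrt{\mathcal L_t}\,dt<\infty$, then with high probability
$$\sup_{t\ge0}\|\hat f_t-f_t\|\le (ML)^{o(1)}\Big(\frac1L+\frac1{\sqrt{ML}}+\frac D{ML}\Big)$$
for orthonormal embeddings. We need no spectral gap and no lower bound on $M$, and the constants do not depend on $D$. This answers a question of Glasgow and Bruna, who gave a loss-decay criterion for shallow networks. On a bounded time interval the same rate holds with no assumption on the loss. For perceptron blocks and finite training sets, we also control test predictions and hidden states for all time.

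## 1 Introduction

**Feature Learning in Deep ResNets:** Residual networks and Transformers update a $D$-dimensional hidden state by adding the outputs of many small units:
$$h^{\ell+1}=h^\ell+\frac1{ML}\sum_{i\text{ in layer }\ell}V_i\,\psi(U_i^\top h^\ell),\qquad 0\le \ell<L.\tag{1}$$
A unit is a neuron or an attention head, according to the choice of $\psi$. As the number $N=ML$ of units grows, training is described by a mean-field ODE in the depth variable, in which features move by a constant amount [LML+20, DCLW22, Chi25]. This limit describes a *trained* network only if the approximation survives until training ends. We therefore ask: **how large must a residual network be to follow its limit forever?**

**Propagation-of-Chaos and the Training Horizon:** For a bounded number of gradient steps, propagation-of-chaos (PoC) is well understood. Chizat [Chi25] proved the rate $1/L+\sqrt{D/N}$. Chaintron, Chizat and Maass [CCM26a, CCM26b] also took $D\to\infty$, at an extra cost $D^{-1/2}$, and conjectured that outputs converge faster than hidden states. Gibson and Reisinger [GR26a] proved such a faster rate, and note that their dependence on the number of steps prevents a direct passage to gradient flow. All these bounds deteriorate with the training horizon.

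**Towards uniform-in-time estimates:** For one hidden layer of width $m$, Glasgow and Bruna [GB26] removed the horizon by using the decay of the limiting loss. The negative curvature of the squared loss is $O(\sqrt{\mathcal L_t})$, so the amplification of errors is governed by $S=\int\sqrt{\mathcal L_t}\,dt$. When $\mathcal L_t\lesssim t^{-c}$ with $c>2$, they obtain a squared error $m^{-\min(1,c/6)}$ for all time. They ask whether this approach extends to ResNets and Transformers.

Three obstacles arise for (1).

- The units have norm $\sqrt D$, so worst-case curvature bounds grow with $D$. These bounds appear in the exponent, multiplied by $S$.
- The hidden states fluctuate at the scale $\sqrt{D/N}$. A coupling bound alone cannot give the smaller error $D/N$.
- The neuron-by-neuron induction of [GB26] stops at time $m^{1/6}$, which costs a power of the width when $c<6$.

**Our Contributions:** We overcome all three.

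**Theorem 1** (Informal version of Theorem 2)**.** *Suppose $S=\int_0^\infty\sqrt{\mathcal L_t}\,dt<\infty$. With high probability over the Gaussian initialization,*
$$\sup_{t\ge0}\|\hat f_t-f_t\|\le e^{C\sqrt{\log N}}\Big(\frac1L+\frac1{\sqrt N}+\frac DN+\epsilon_W\Big)$$
*whenever the right side is at most one. Here $C$ is independent of $L,M,D$. The term $\epsilon_W$ is zero for orthonormal embeddings and of order $D^{-1/2}$ for Gaussian ones.*

For example, a network with $M=D$ and $L=\sqrt D$ stays within $D^{-1/2+o(1)}$ of its limit throughout training. The exponents are the same for every decay rate faster than $t^{-2}$. Consequently, loss $\alpha$ is attained with $\alpha^{-1-o(1)}$ units and polynomially many samples and SGD steps (Corollary 3).

For perceptron blocks and a finite training set, we show that $S<\infty$ forces exponential convergence. The finite network then interpolates the data and agrees with its limit on every bounded test input (Theorem 4).

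**Related Work.** *Shallow networks.* Loss decay was used to control fluctuations asymptotically in [CRBV20] and non-asymptotically in [GB26], which builds on [GWB25]. We take two ideas from this line: the $\sqrt{\mathcal L_t}$ curvature bound, and the use of loss monotonicity after a cutoff time. Wang and Yang [WY27] run the coupling in a root-mean-square norm, as we do. They also show that decay $t^{-c}$ with $c<2$ gives only logarithmic rates in the worst case. Thus the exponent $2$ cannot be lowered even for shallow networks.

*Deep networks.* Convergence of the limiting dynamics is studied in [BPV24] for ResNets and in [BDFP26] for Transformers. Scaling limits under AdamW appear in [GR26b]. Marion, Wu, Sander and Biau [MWSB24] exchange the large-depth and long-time limits at fixed width under a Polyak–Łojasiewicz inequality. Our leave-one-out step is a form of the cavity method, which [CCM26a] applied to this model.

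**Notation.** We write $|\cdot|$ for the Frobenius norm. For families $u=(u_i)_{i\le N}$ of matrices, set $\langle u,v\rangle=\frac1N\sum_i\langle u_i,v_i\rangle$, $\|u\|^2=\langle u,u\rangle$ and $\|u\|_\infty=\max_i|u_i|$. For functions of the input, $\|\cdot\|$ is the $L^2(\mathcal D)$ norm. For operators it is the operator norm, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

## 2 Setting and Preliminaries

### 2.1 Gradient Dynamics on Residual Networks

Fix a data dimension $k$, a number of tokens $\tau$, and unit sizes $p,q$. An input is a pair $x=(x^{\rm in},x^{\rm out})$ of $k\times\tau$ matrices. The first is fed to the network, and the second selects the output to be read. Vector-valued regression corresponds to drawing $x^{\rm out}$ from a list of coordinates.

Unit $i\le N$ lies in layer $\ell_i$ and has parameters $\theta_i=(U_i,V_i)\in\mathbb R^{D\times p}\times\mathbb R^{D\times q}$. Given an embedding $W\in\mathbb R^{D\times k}$, run (1) from $h^0=Wx^{\rm in}$ and output
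$$F_\theta(x)=\langle Wx^{\rm out},h^L\rangle .$$
Let $(x,y)\sim\mathcal D$ and $f^*(x)=\mathbb E[y\mid x]$. We train by
$$\dot{\hat\theta}_t=-\mathbb E_x\big[(F_{\hat\theta_t}(x)-f^*(x))\,\nabla F_{\hat\theta_t}(x)\big],\qquad \hat f_t:=F_{\hat\theta_t},\tag{2}$$
where the gradient is taken for the normalized inner product on families. After multiplying $h$ by $\sqrt D$, this is the maximal-update scaling of [Chi25].

**Assumption Regularity.**

- **R1** The map $\psi:\mathbb R^{p\times\tau}\to\mathbb R^{q\times\tau}$ is $C^3$. Its value at $0$ and its derivatives of orders $1,2,3$ are bounded by $C_{\rm reg}$.
- **R2** Almost surely $|y|\le C_{\rm reg}$ and $x\in\mathcal X:=\{|x^{\rm in}|,|x^{\rm out}|\le C_{\rm reg}\}$.
- **R3** The initialization $\theta_0$ has i.i.d. standard Gaussian entries. The embedding $W$ is fixed, and $D\ge k$.

**Remark 1.** R1 covers tanh, softplus and GELU neurons applied to each token. It also covers attention heads with normalized queries, keys and values,
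$$\psi(Q,K,Z)=n(Z)\operatorname{softmax}\big(n(K)^\top n(Q)\big),$$
where $n(v)=v/\sqrt{1+|v|^2}$ acts on columns and a causal mask is allowed. Concatenating the two maps gives a Transformer with parallel attention and perceptron branches.

### 2.2 Coupling between Mean-Field and Finite Dynamics

**Mean-field dynamics.** The limit is the mean ODE of [Chi25, CCM26b], written in dimension $k$. Let $w$ be standard Gaussian in $\mathbb R^{k\times p}\times\mathbb R^{k\times q}$. A unit at depth $s\in[0,1]$ has parameters $\xi_t(s,w)=(U,V)$, with $\xi_0(s,w)=w$. Write $z=U^\top h$, $a=V^\top b$ and $c=\psi'(z)^*a$. The hidden state $h=h_t(s,x)$ and the adjoint state $b=b_t(s,x)$ solve
$$\partial_sh=\mathbb E_w[V\psi(z)],\quad h(0)=x^{\rm in},\qquad \partial_sb=-\mathbb E_w[Uc],\quad b(1)=x^{\rm out}.\tag{3}$$
Set $f_t(x)=\langle x^{\rm out},h_t(1,x)\rangle$, $r_t=f_t-f^*$, and
$$\dot\xi_t=-\mathbb E_x[r_t(x)\phi_t(x)],\qquad \phi_t(x)=\big(hc^\top,\ b\,\psi(z)^\top\big).\tag{4}$$
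Picard iteration on $(h,b)$ gives a local solution, and the bounds of Lemma 6 exclude blow-up. Define
$$\mathcal L_t=\|r_t\|^2,\qquad\lambda_t=\sqrt{\mathcal L_t},\qquad \Theta_t(x,x')=\int_0^1\mathbb E_w\langle\phi_t(x),\phi_t(x')\rangle\,ds .$$
We view $\Theta_t$ as an integral operator on $L^2(\mathcal D)$. The chain rule gives
$$\dot f_t=-\Theta_tr_t,\qquad -\tfrac12\dot{\mathcal L}_t=\langle r_t,\Theta_tr_t\rangle=\int_0^1\mathbb E_w|\dot\xi_t|^2ds.\tag{5}$$

**The open-loop network.** Between (2) and (4) we place the finite network driven by the *limiting* residual:
$$\dot\theta_t=-\mathbb E_x[r_t(x)\nabla F_{\theta_t}(x)],\qquad\theta_0=\hat\theta_0.\tag{6}$$
With one hidden layer, the units of (6) would be independent. Here they still interact through the hidden and adjoint states.

### 2.3 Description of the Forward and Backward Passes

Let $b^\ell=\partial F_\theta/\partial h^\ell$, so that $b^L=Wx^{\rm out}$. Put $z_i=U_i^\top h^{\ell_i}$ and $a_i=V_i^\top b^{\ell_i+1}$. Then
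$$\begin{gathered}c_i=\psi'(z_i)^*a_i,\qquad h^\ell=h^0+\frac1N\sum_{\ell_j<\ell}V_j\psi(z_j),\qquad b^\ell=b^L+\frac1N\sum_{\ell_j\ge\ell}U_jc_j,\\ \nabla_iF=\big(h^{\ell_i}c_i^\top,\ b^{\ell_i+1}\psi(z_i)^\top\big).\end{gathered}\tag{7}$$
Define the operators
$$\mathsf Uh=(U_i^\top h)_i,\qquad \mathsf Vb=(V_i^\top b)_i,\qquad(\mathsf Gu)_i=\frac1N\sum_{\ell_j<\ell_i}U_i^\top V_ju_j .$$
Thus $\mathsf G$ is the strictly block-triangular part of $\mathsf U\mathsf V^*$, and the two passes read
$$z=\mathsf Uh^0+\mathsf G\psi(z),\qquad a=\mathsf Vb^L+\mathsf G^*c.\tag{8}$$

**Definition** (Approximate pass)**.** An *approximate pass* at $(\theta,x)$ with defects $(\epsilon_z,\epsilon_a)$ is a pair $(z,a)$ that satisfies the two equations (8) up to errors of norm at most $\epsilon_z$ and $\epsilon_a$. Its associated $c,h,b,\nabla F$ are defined by (7).

## 3 Technical Approach

We separate the difficulty of long times from the difficulty of high dimension.

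*Long times.* The open loop (6) has speed $O(\lambda_t)$, so it runs for an effective time $S$. Lemma 5 shows that restoring the feedback multiplies its output error by at most $e^{O(K)}$. Here $K$ is a Lipschitz constant of $\nabla F$, needed only when one of the two points lies on the open-loop trajectory. An output error $\varepsilon$ separates the parameters at the rate $\varepsilon\sqrt t$. Quadratic terms are therefore harmless until time $1/\varepsilon$, when $\lambda_t$ is already $O(\varepsilon)$.

*High dimension.* Lemma 7 shows that $K$ is controlled by $\|a\|_\infty$ at *one* of the two points. A leave-one-out argument gives $\|a\|_\infty=O(\sqrt{\log N})$ along the open loop. We never need to control individual units of the trained network.

*Cancellation.* The $D-k$ extra coordinates perturb each unit by $\sqrt{D/N}$. The first-order effect of these perturbations averages out, leaving $D/N$.

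## 4 Formal Statement and Proof of Main Result

### 4.1 Formal Theorem Statement

Let $N\ge2$, and set
$$\epsilon_W=\|W^\top W-I_k\|,\qquad \epsilon=\frac1L+\frac1{\sqrt N}+\frac DN+\epsilon_W,\qquad\bar\epsilon=\epsilon+\sqrt{D/N}.$$

**Theorem 2** (Uniform PoC for residual networks)**.** *Suppose Assumption Regularity holds. Let $T\in(0,\infty]$, and suppose $S:=\int_0^T\sqrt{\mathcal L_t}\,dt<\infty$. There is $C_*$, depending only on $S,C_{\rm reg},k,\tau,p,q$, such that if $e^{C_*\sqrt{\log N}}\epsilon\le1$, then with probability at least $1-N^{-10}$,*
$$\sup_{0\le t<T}\|\hat f_t-f_t\|\le e^{C_*\sqrt{\log N}}\,\epsilon .$$

For finite $T$ the condition $S<\infty$ is automatic.

**Corollary 3.** *Suppose Assumption Regularity holds.*

*(a) If $\mathcal L_t\to0$, at any rate, then $\sup_{t\ge0}\|\hat f_t-f_t\|\to0$ in probability along every sequence of networks with $N\to\infty$ and $\epsilon\le N^{-\gamma}$ for some fixed $\gamma>0$.*

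*(b) Under the hypotheses of Theorem 2 with $T=\infty$, run SGD with step size $N^{-2}$ and fresh batches of size $N^3$. With probability at least $1-N^{-9}$, it reaches $\|F_\theta-f^*\|\le e^{C_*\sqrt{\log N}}\epsilon$ within $N^3$ steps.*

With $L=M$, $D\le L$ and orthonormal $W$, part (b) gives loss $N^{-1+o(1)}$. We have not optimized the step and batch sizes.

**Theorem 4** (Finite training sets)**.** *Suppose Assumption Regularity holds, $p=q=\tau=1$, and $\psi$ is not a polynomial. Let $\mathcal D$ have finitely many inputs, with the $x^{\rm in}$ nonzero and pairwise non-collinear, and the $x^{\rm out}$ nonzero. Take $T=\infty$.*

*(a) If $S<\infty$, then $\mathcal L_t$ decays exponentially. Moreover, there is $C_*$, now also depending on $\mathcal D$ and $\psi$, such that the following holds with probability at least $1-N^{-10}$ when $e^{C_*\sqrt{\log N}}\epsilon\le1$. The finite network converges to zero excess loss, and for all $t\ge0$, $x\in\mathcal X$ and $\ell\le L$,*
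$$|\hat f_t(x)-f_t(x)|\le e^{C_*\sqrt{\log N}}\epsilon,\qquad |\hat h_t^\ell(x)-Wh_t(\ell/L,x)|\le e^{C_*\sqrt{\log N}}\bar\epsilon .$$

*(b) The condition $S<\infty$ holds whenever $\mathcal L_0$ is below a positive constant depending only on $\psi$ and the law of $x$.*

### 4.2 Preliminary Lemmas and Notation

Constants $C$ depend only on $S,C_{\rm reg},k,\tau,p,q$. Put $\Lambda=\sqrt{\log N}$, and write $X\prec Y$ for $|X|\le e^{C\Lambda}Y$. We choose $C_*$ last. Since $\bar\epsilon^2\le4\epsilon$, any quantity that is $\prec\bar\epsilon$ may be assumed small, and $N$ may be assumed large.

We say *with overwhelming probability* (w.o.p.) if the failure probability can be made smaller than any fixed power of $1/N$ by enlarging the constants. The following three lemmas are proved in Section 4.4.

**Lemma 5** (Closing the loop)**.** *Let $A(\theta)$ be the derivative of $\theta\mapsto F_\theta\in L^2(\mathcal D)$, and let $A_t=A(\theta_t)$ along (6). Let $0<\varepsilon\le1\le K$. Suppose that for all $t<T$ and $\|\Delta\|\le1$,*
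$$\begin{gathered}\|F_{\theta_t}-f_t\|\le\varepsilon,\qquad\|A_tA_t^*-\Theta_t\|\le\varepsilon,\\ \|A(\theta_t+\Delta)\|\le K,\qquad \|A(\theta_t+\Delta)-A_t\|\le K\|\Delta\|.\end{gathered}$$
*Let $\hat\theta$ solve (2) with an added velocity $\zeta_t$, where $\|\zeta_t\|\le\varepsilon^2$ as long as $\|\hat\theta_t-\theta_t\|\le1$. Set $\Gamma=2e^{KS}$ and $t_*=(2K\Gamma^2\varepsilon)^{-1}$. Then for $t<T$ with $t\le t_*$,*
$$\|\hat\theta_t-\theta_t\|\le\Gamma\varepsilon\sqrt t,\qquad\|\hat f_t-f_t\|\le9K\Gamma(1+S)\varepsilon .$$
*If $\zeta=0$, then $\|\hat f_t-f_t\|\le13K\Gamma^2(1+S)\varepsilon$ for all $t<T$.*

**Lemma 6** (Controlling the limit from the loss)**.** *For $t<T$ we have $|h|+|b|\le C$ and*
$$|\xi_t|\le C(1+|w|),\quad|\dot\xi_t|\le C\lambda_t(1+|w|),\quad|\xi_t(s,w)-\xi_t(s',w)|\le e^{C(1+|w|)}|s-s'| .$$
*The states $h,b$ are $C$-Lipschitz in $s$, in $x$, and in the effective time $\int_0^t\lambda\in[0,S]$.*

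**Lemma 7** (Dimension-free stability of a pass)**.** *Fix $R\le C$, and let $\mathcal B=\{\|\theta-\theta_0\|\le R\}$. W.o.p. the following hold for all $\theta,\theta'\in\mathcal B$ and $x\in\mathcal X$.*

*(a) We have $\|\mathsf U\|+\|\mathsf V\|\le C$. The exact pass satisfies $\|z\|+\|a\|+\max_\ell(|h^\ell|+|b^\ell|)+\|\nabla F\|\le C$.*

*(b) Let $(z,a)$ be an approximate pass at $(\theta,x)$ with $\|z\|+\|a\|\le C$, and compare it with the exact pass at $(\theta',x)$. The differences of $z,a,c,\nabla F$ in $\|\cdot\|$, and of each $h^\ell,b^\ell$ in $|\cdot|$, are at most*
$$C\big[(1+\|a\|_\infty)(\epsilon_z+\|\theta-\theta'\|)+\epsilon_a\big].$$

*The same statements hold with any one unit deleted, keeping the normalization $1/N$.*

### 4.3 Proof of Theorem 2

By rotation invariance, we may assume that $W$ consists of the block $(W^\top W)^{1/2}$ followed by $D-k$ zero rows. This block is within $\epsilon_W$ of $I_k$. Superscripts $\parallel$ and $\perp$ denote the first $k$ and the last $D-k$ rows. Put $w_i=\theta_i^\parallel(0)$ and $s_i=\ell_i/L$. The families $(w_i)$, $(U_i^\perp(0))$ and $(V_i^\perp(0))$ are independent.

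Suppose a function $\Psi(s,w)$ and its Lipschitz constant in $s$ are both bounded by $e^{C(1+|w|)}$. Truncation at $|w|\le C\Lambda$ and Hoeffding's inequality give, w.o.p. and for all $\ell$,
$$\frac1N\sum_{\ell_i<\ell}\Psi(s_i,w_i)-\int_0^{\ell/L}\mathbb E_w\Psi(s,w)\,ds\ \prec\ \frac1L+\frac1{\sqrt N}.\tag{9}$$
In particular, the averages $\frac1N\sum_ie^{C|w_i|}$ used below are bounded by constants. Also, w.o.p., $\max_i|w_i|\le C\Lambda$ and $\max_i|\theta_i(0)|\prec\sqrt D$.

*Uniformity.* Each probabilistic estimate below is indexed by a bounded number of units, layers, inputs and effective times. The quantities estimated are $N^{O(1)}$-Lipschitz in the continuous indices. For limiting quantities this follows from Lemma 6. For the open loop it follows from Lemma 7(b), using $\|a\|_\infty\le C\sqrt N$ and treating a change of input as a defect. A union bound over a deterministic net of polynomial size therefore makes each estimate uniform. This applies to $T=\infty$ because the effective time is bounded.

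Let $\bar\theta_t$ have parallel parts $\xi_t(s_i,w_i)$ and perpendicular parts frozen at initialization. Let $\bar z_i,\bar a_i,\bar c_i$ be the mean-field values of $z,a,c$ at $(s_i,w_i)$. By Lemma 6, we can fix $R$ with $\|\bar\theta_t-\theta_0\|\le R-2$ for all $t<T$. Unbarred quantities carrying a unit or layer index refer to the open loop.

**Claim 8** (Coupling)**.** *W.o.p., uniformly in $t,x,\ell$,*
$$\|\theta_t-\bar\theta_t\|+\|z-\bar z\|+\|a-\bar a\|+\|c-\bar c\|\prec\bar\epsilon,$$
$$|h^{\ell\parallel}-h(\ell/L)|+|b^{\ell\parallel}-b(\ell/L)|+|h^{\ell\perp}|+|b^{\ell\perp}|\prec\bar\epsilon .$$

*Proof.* View $(\bar z,\bar a)$ as an approximate pass at $\bar\theta_t$, with associated states $\bar h,\bar b$. By (3) and (9), $\bar h^{\ell\parallel}-h(\ell/L)\prec\epsilon$. Given $(w_j)$, the matrix
$$\bar h^{\ell\perp}=\frac1N\sum_{\ell_j<\ell}V_j^\perp(0)\psi(\bar z_j)$$
is centered Gaussian, with entries of variance at most $C/N$. Hence $\bar h^{\ell\perp}\prec\sqrt{D/N}$. It is independent of $U_i^\perp(0)$, so also $U_i^\perp(0)^\top\bar h^{\ell\perp}\prec\sqrt{D/N}$. The forward defect $\bar z_i-\bar U_i^\top\bar h^{\ell_i}$ is therefore $\prec\bar\epsilon$. Exchanging $U$ and $V$ gives the same bounds for $\bar b$ and the backward defect.

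These bounds also show that the associated gradient is within $e^{C\Lambda}\bar\epsilon$ of the family $(\phi_t(x;s_i,w_i))_i$, padded with zero rows. That family drives $\bar\theta_t$. Since $\|\bar a\|_\infty\le C\Lambda$, Lemma 7(b) gives, while $\|\theta_t-\bar\theta_t\|\le1$,
$$\tfrac d{dt}\|\theta_t-\bar\theta_t\|\le C\Lambda\lambda_t\|\theta_t-\bar\theta_t\|+e^{C\Lambda}\lambda_t\bar\epsilon .$$
Grönwall's inequality yields $\|\theta_t-\bar\theta_t\|\prec\bar\epsilon$, so the restriction is never active. The other bounds follow from Lemma 7(b). ∎

**Claim 9** (No unit receives a large signal)**.** *W.o.p., uniformly in $t$ and $x$,*
$$\|z\|_\infty+\|a\|_\infty+\|\theta_t-\theta_0\|_\infty\le C\Lambda .$$

*Proof.* Let $\theta^{(i)}_t$ solve (6) for the network with unit $i$ deleted. Let $h^{(i)},b^{(i)}$ be its states, set to zero after any blow-up time. Because $r_t$ is deterministic, these states are independent of $\theta_i(0)$. Hence, w.o.p., at every layer and every point of the net,
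$$|U_i(0)^\top h^{(i)}|\le C\Lambda|h^{(i)}|,\qquad|V_i(0)^\top b^{(i)}|\le C\Lambda|b^{(i)}|.\tag{10}$$

Omit entry $i$ from the exact pass of the full network. By Lemma 7(a), the result is an approximate pass of the deleted network, with
$$\epsilon_z\le C|V_i|(1+|z_i|)/N,\qquad\epsilon_a\le C|U_i||a_i|/N.\tag{11}$$
The same two expressions bound the differences between its associated states and $h^\ell,b^\ell$.

Consider first $t=0$. The state $h^{\ell_i}$ is independent of $U_i(0)$, so $\|z\|_\infty\le C\Lambda$. Lemma 7(b) and (11) give $b-b^{(i)}\prec(1+\|a\|_\infty)\sqrt D/N$. Multiplying by $|V_i(0)|\prec\sqrt D$ and using (10), we get
$$\|a\|_\infty\le C\Lambda+e^{C\Lambda}\tfrac DN(1+\|a\|_\infty).$$
Thus $\|a\|_\infty\le C\Lambda$ at $t=0$.

Now let $\kappa_t$ be the supremum of $\|z\|_\infty+\|a\|_\infty$ over all inputs and all times up to $t$. By (6) and (7),
$$\|\theta_t-\theta_0\|_\infty\le C\int_0^t\lambda_{t'}(1+\kappa_{t'})\,dt'.\tag{12}$$
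Suppose $\kappa_t\le C_1\Lambda$. Then the defects (11) are $\prec\sqrt D/N$ on $[0,t]$. Apply Lemma 7(b) and Grönwall's inequality as in Claim 8. The parameters common to the two networks, and then their states, differ by $\prec\sqrt D/N$. With (10), this gives
$$|U_i(0)^\top h^{\ell_i}|+|V_i(0)^\top b^{\ell_i+1}|\le C\Lambda+e^{C'\Lambda}D/N\le C\Lambda+1 .$$
Only $C'$ depends on $C_1$. Combining this with (12) yields
$$\kappa_t\le C\Lambda+C\int_0^t\lambda_{t'}(1+\kappa_{t'})\,dt' .$$
Hence $\kappa_t\le C_0\Lambda$, with $C_0$ independent of $C_1$. Take $C_0$ large enough to cover $t=0$, and set $C_1=2C_0$. By continuity, $\kappa_t$ never reaches $C_1\Lambda$. Equation (12) gives the last bound. ∎

The extra coordinates affect unit $i$ through
$$\nu_i=\big(U_i^{\perp\top}h^{\ell_i\perp},\ V_i^{\perp\top}b^{(\ell_i+1)\perp}\big)=\big(z_i-U_i^{\parallel\top}h^{\ell_i\parallel},\ a_i-V_i^{\parallel\top}b^{(\ell_i+1)\parallel}\big).$$
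The two claims give $\|\nu\|\prec\bar\epsilon$ and $\|\nu\|_\infty\le C\Lambda$. Averages of $\nu$ are smaller. Call a family $\omega$ *admissible* if it is a function of $(w_j)_{j\le N}$ alone and $|\omega_i|\le e^{C(1+|w_i|)}$.

**Claim 10** (Cancellation)**.** *For admissible $\omega$, w.o.p. and uniformly in $t$ and $x$, we have $\langle\omega,\nu\rangle\prec\epsilon$.*

*Proof.* We treat the first component of $\nu$. By Claim 8, replacing $U_i^\perp$ with $U_i^\perp(0)$ costs $\prec\bar\epsilon^2$. Substitute (7) for $h^{\ell_i\perp}$ and exchange the two sums. What remains is
$$\frac1N\sum_j\big\langle V_j^{\perp\top}m_j,\ \psi(z_j)\big\rangle,\qquad m_j=\frac1N\sum_{\ell_i>\ell_j}U_i^\perp(0)\,\omega_i .$$
Given $(w_i)$, the matrices $m_j$ are centered Gaussian and independent of $V^\perp(0)$. Therefore
$$m_j\prec\sqrt{D/N},\qquad V_j^\perp(0)^\top m_j\prec\sqrt{D/N}.$$
Replace $V_j^\perp$ with $V_j^\perp(0)$, and then $z_j$ with $\bar z_j$. By Cauchy–Schwarz and Claim 8, each replacement costs $\prec\bar\epsilon^2$.

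Given $(w_i)$ and $U^\perp(0)$, the resulting sum is a centered Gaussian with standard deviation $\prec\sqrt{D/N}/\sqrt N\le\epsilon$. The second component is treated in the same way, exchanging $U$ with $V$ and $\psi(z)$ with $c$, and reversing the layers. ∎

**Claim 11** (Output and kernel of the open loop)**.** *W.o.p., uniformly in $t,x,x'$,*
$$F_{\theta_t}(x)-f_t(x)\prec\epsilon,\qquad\langle\nabla F_{\theta_t}(x),\nabla F_{\theta_t}(x')\rangle-\Theta_t(x,x')\prec\epsilon .$$

*Proof.* Set
$$\chi_i=\big(\theta_i^\parallel,h^{\ell_i\parallel},b^{(\ell_i+1)\parallel},\nu_i\big),\qquad\bar\chi_i=\big(\xi_t(s_i,w_i),h(s_i),b(s_i),0\big).$$
Both are bounded by $C\Lambda$, and $\|\chi-\bar\chi\|\prec\bar\epsilon$. Each of $V_i^\parallel\psi(z_i)$, $U_i^\parallel c_i$ and $(\nabla_iF)^\parallel$ has the form $\Psi(\chi_i)$ for a fixed $C^2$ function $\Psi$ with polynomially bounded derivatives. Taylor's formula gives
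$$\Psi(\chi_i)=\Psi(\bar\chi_i)+\Psi'(\bar\chi_i)(\chi_i-\bar\chi_i)+R_i,\qquad\frac1N\sum_i|R_i|\prec\bar\epsilon^2\le4\epsilon.\tag{13}$$
The coefficients $\Psi'(\bar\chi_i)$ are admissible. Define
$$d_i=\theta_i^\parallel-\xi_t(s_i,w_i),\qquad\eta_\ell=h^{\ell\parallel}-h(\ell/L),\qquad\eta'_\ell=b^{\ell\parallel}-b(\ell/L),$$
and let $E_t=\sup_{x,\ell}(|\eta_\ell|+|\eta_\ell'|)$.

*Parameters.* Subtract (4) from the parallel part of (6) and apply (13). The coefficient of $d_i$ in the resulting equation for $\dot d_i$ depends only on $w_i$, and has norm at most $C\lambda_t(1+|w_i|)$. Its propagator is therefore admissible.

Pair Duhamel's formula with an admissible $\omega$. The terms containing $\nu$ are integrals, against $r_{t'}(x)\,\mathcal D(dx)\,dt'$, of averages covered by Claim 10. The terms containing $R_i$ are bounded by (13). The terms containing $\eta,\eta'$ have coefficients whose average over $i$ is at most $C$. The shift between $b(s_i)$ and $b(s_i+1/L)$ costs $C/L$. Thus
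$$|\langle\omega,d\rangle|\le CI_t,\qquad I_t:=e^{C\Lambda}\epsilon+\int_0^t\lambda_{t'}E_{t'}\,dt'.\tag{14}$$

*States.* Apply (13) to the parallel part of the sum for $h^\ell$ in (7). Use (9) for the zeroth-order term, (14) for the term in $d$, and Claim 10 for the term in $\nu$. Since $|\eta_0|\le C\epsilon_W$, we obtain
$$|\eta_\ell|\le CI_t+\frac CN\sum_{\ell_j<\ell}(1+|w_j|)^C|\eta_{\ell_j}| .$$
The coefficients sum to a constant, so the discrete Grönwall inequality gives $|\eta_\ell|\le CI_t$. Running the same argument from the last layer gives $|\eta'_\ell|\le CI_t$. Hence $E_t\le CI_t$, and Grönwall's inequality in time gives $E_t+I_t\prec\epsilon$. The output bound follows from the bound on $\eta_L$.

*Kernel.* By (7) and Claim 8, the perpendicular parts of the two gradients contribute $\prec\bar\epsilon^2$ to their inner product. The parallel parts contribute the average of a function of $(\chi_i(x),\chi_i(x'))$ of the type in (13). Its zeroth-order term is compared with $\Theta_t(x,x')$ by (9). Its linear terms are $\prec\epsilon$ by (14), Claim 10 and the bound on $E_t$. ∎

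**Proof of Theorem 2.** Apply Lemma 7(b) to the exact pass at $\theta_t$. By Claim 9, the hypotheses of Lemma 5 on $A$ hold with $K=C\Lambda$. By Claim 11, its other hypotheses hold with $\varepsilon=e^{C\Lambda}\epsilon$. Since $\Gamma\prec1$, Lemma 5 gives the result. ∎

**Proof of Corollary 3.** For (a), both losses are non-increasing. Hence, for $t\ge T$,
$$\|\hat f_t-f_t\|\le\|\hat f_T-f_T\|+2\lambda_T .$$
Apply Theorem 2 at a fixed $T$, and then let $T\to\infty$.

For (b), interpolate SGD linearly in time. On $\mathcal B$, Lemma 7 shows that per-sample loss gradients are bounded by $C$ and are $C\sqrt N$-Lipschitz. Time discretization therefore adds a velocity of norm at most $CN^{-3/2}$.

An average of $n$ independent centered vectors of norm at most $C$ in a Hilbert space exceeds $u$ with probability at most $2e^{-nu^2/(2C^2)}$ [Pin94]. So sampling adds at most $C\Lambda N^{-3/2}$ at every step, w.o.p. The total is below $\varepsilon^2$, and Lemma 5 applies. At time $t_*\le\sqrt N$, the residual has norm at most $9K\Gamma(1+S)\varepsilon+S/t_*\prec\epsilon$. Rounding to a grid time costs $CN^{-2}$. ∎

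### 4.4 Proof of Preliminary Lemmas

**Proof of Lemma 5.** Write $\Delta=\hat\theta_t-\theta_t$, $e=\hat f_t-f_t$, $A=A_t$ and $\hat A=A(\hat\theta_t)$. Then
$$\dot\Delta=-\hat A^*e-(\hat A-A)^*r+\zeta,\qquad\|e-\hat A\Delta\|\le\varepsilon+\tfrac32K\|\Delta\|^2 .$$
As long as $\frac32K\|\Delta\|^2\le\varepsilon$, it follows that
$$\tfrac12\tfrac d{dt}\|\Delta\|^2\le-\|e\|^2+2\varepsilon\|e\|+K\lambda\|\Delta\|^2+\varepsilon^2\le2\varepsilon^2+K\lambda\|\Delta\|^2 .$$
Thus $\|\Delta\|\le\Gamma\varepsilon\sqrt t$, and the restriction holds strictly up to $t_*$.

For the output, (5) gives
$$\dot e=-\hat A\hat A^*e-\hat A(\hat A-A)^*r-(\hat A-A)A^*r-(AA^*-\Theta)r+\hat A\zeta .$$
Pair this with $e$ and complete the square in $\hat A^*e$:
$$\tfrac12\tfrac d{dt}\|e\|^2\le\tfrac14K^2\|\Delta\|^2\lambda^2+\beta\|e\|,\qquad\beta:=K\|\Delta\|\|A^*r\|+\varepsilon\lambda+K\varepsilon^2 .$$
With suprema and integrals taken up to $\min(t_*,T)$, we deduce
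$$\sup\|e\|\le\varepsilon+K\Big(\int\|\Delta\|^2\lambda^2\Big)^{1/2}+2\int\beta.\tag{15}$$

Since $\lambda$ is non-increasing, $t\lambda_t\le S$. Hence $\int t\lambda_t^2\,dt\le S^2$. By (5), $\|A^*r\|\le(-\dot{\mathcal L}/2)^{1/2}+\sqrt\varepsilon\,\lambda$. Cauchy–Schwarz on dyadic intervals gives
$$\int_0^T\sqrt t\,(-\dot{\mathcal L}_t/2)^{1/2}dt\le\sum_{j\in\mathbb Z,\ 2^j<T}2^j\lambda_{2^j}\le2S .$$
As $K\varepsilon t_*\le1$, we get $\int\beta\le(3K\Gamma S+S+1)\varepsilon$. Inserting these estimates in (15) proves the bound up to $t_*$.

If $\zeta=0$ and $t>t_*$, monotonicity of the two losses gives $\|e_t\|\le\|e_{t_*}\|+2S/t_*$. ∎

**Proof of Lemma 6.** At $t=0$ we have $h=x^{\rm in}$ and $b=x^{\rm out}$, so $\lambda_0\le C$. By (5) and Cauchy–Schwarz on unit time intervals, the path $\xi_t$ has $L^2$ length at most $\sum_{0\le j<T}\lambda_j\le\lambda_0+S$. Hence $\int_0^1\mathbb E_w|\xi_t|^2ds\le C$. Grönwall's inequality in (3) then bounds $h$ and $b$.

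It follows that $|\dot\xi_t|\le C\lambda_t(1+|\xi_t|)$, which gives the first two bounds on $\xi$. In particular, all moments of $\xi_t(s,\cdot)$ are uniformly bounded. The Lipschitz bounds on $h$ and $b$ now follow from (3).

Finally, the velocity in (4) has local Lipschitz constant $C\lambda_t(1+|\xi|)$ in $\xi$, and $C\lambda_t(1+|\xi|)^2$ in $(h,b)$. Comparing depths $s$ and $s'$ and applying Grönwall's inequality in time gives the last bound. ∎

**Proof of Lemma 7.** An $n_1\times n_2$ standard Gaussian matrix has norm at most $\sqrt{n_1}+\sqrt{n_2}+u$ with probability at least $1-e^{-u^2/2}$ [DS01]. Thus w.o.p., for every interval $I$ of layers, the initial operators restricted to $I$ satisfy
$$\|\mathsf U_0^I\|^2+\|\mathsf V_0^I\|^2\le C\Big(\frac{|I|}L+\frac{D+\log N}N\Big).$$
Let $\mathsf G^I$ be the diagonal block of $\mathsf G$ on $I$. It vanishes when $I$ is a single layer. Splitting $I$ into halves $I_1,I_2$ gives
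$$\|\mathsf G_0^I\|\le\max\big(\|\mathsf G_0^{I_1}\|,\|\mathsf G_0^{I_2}\|\big)+\|\mathsf U_0^{I_2}\|\|\mathsf V_0^{I_1}\| .$$
Iterating, we find
$$\|\mathsf G_0^I\|\le C\frac{|I|}L+C\frac{(D+\log N)\log N}N.\tag{16}$$
The last term is $\prec\epsilon$, hence small.

Next, $\|\mathsf U_\theta-\mathsf U_{\theta'}\|_{\rm HS}\le\sqrt\tau\|\theta-\theta'\|$, and likewise for $\mathsf V$. So $\mathsf U$ and $\mathsf V$ are bounded on $\mathcal B$. Taking a triangular part does not increase the Hilbert–Schmidt norm. Therefore, on $\mathcal B$,
$$\|\mathsf G_\theta-\mathsf G_{\theta'}\|_{\rm HS}\le C\|\theta-\theta'\|,\qquad\|\mathsf G_\theta\|\le C.\tag{17}$$

We claim that for every operator $\Sigma$ acting unit by unit, with $\|\Sigma\|\le C_{\rm reg}$,
$$\|(I-\mathsf G_\theta\Sigma)^{-1}\|+\|(I-\Sigma\mathsf G_\theta)^{-1}\|\le C.\tag{18}$$
Fix a small constant $\rho$. Partition the layers greedily into maximal intervals $J$ that are either single layers or satisfy both
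$$|J|\le\rho L\qquad\text{and}\qquad\|(\mathsf G_\theta-\mathsf G_0)^J\|_{\rm HS}\le\rho .$$
The union of two consecutive intervals violates one of these conditions. By (17), there are at most $C/\rho^2$ intervals. By (16), each diagonal block of $\mathsf G_\theta\Sigma$ has norm at most $1/2$ when $\rho$ is small. Block forward substitution bounds the first inverse in (18). The second equals $I+\Sigma(I-\mathsf G_\theta\Sigma)^{-1}\mathsf G_\theta$.

For (a), write $\psi(z)=\psi(0)+\Sigma z$, where $\Sigma$ is an averaged derivative. Apply (18) to both equations in (8), and then use (7).

For (b), mark the exact pass at $\theta'$ with a tilde, and write $\psi(\tilde z)-\psi(z)=\Sigma(\tilde z-z)$. By (17),
$$\|(I-\mathsf G_{\theta'}\Sigma)(\tilde z-z)\|\le\epsilon_z+C\|\theta-\theta'\| .$$
By (18), this bounds $\|\tilde z-z\|$. For the backward pass,
$$\begin{gathered}\|\tilde a-a-\mathsf G_{\theta'}^*(\tilde c-c)\|\le\epsilon_a+C\|\theta-\theta'\|,\\ \tilde c-c=\psi'(\tilde z)^*(\tilde a-a)+(\psi'(\tilde z)-\psi'(z))^*a .\end{gathered}$$
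The last term has norm at most $C\|a\|_\infty\|\tilde z-z\|$. Thus (18) bounds $\|\tilde a-a\|$ and $\|\tilde c-c\|$, and (7) gives the remaining differences. Deleting a unit only restricts the operators, so the same proof applies. ∎

## 5 Finite Training Sets

**Proof of Theorem 4.** *(a) The limiting kernel is positive definite.* By Lemma 6, the quantities $\xi_t,h_t,b_t,\Theta_t$ converge as $t\to\infty$. For each $s$, the map $w\mapsto\xi_\infty(s,w)$ is the flow, over the finite effective time $S$, of a locally Lipschitz field of linear growth. It is therefore a homeomorphism, and the limiting law of $U$ has full support.

Index the inputs by $j\le n$, and let $\alpha$ be a null vector of the matrix $(\Theta_\infty(x_j,x_{j'}))_{j,j'}$. The second component of $\phi$ gives, for almost every $s$,
$$\sum_j\alpha_j\,b_j(s)\,\psi(u^\top h_j(s))=0\qquad\text{for all }u\in\mathbb R^k.\tag{19}$$
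Here $h_j,b_j$ are the limiting states at $x_j$. Each $b_j(s)$ is nonzero, because it solves a linear ODE with a nonzero terminal value. For small $s$, the $h_j(s)$ are nonzero and pairwise non-collinear.

Fix $j$ and $\delta\in\mathbb R$. For each $j'\ne j$, take a finite difference of (19) along a vector orthogonal to $h_{j'}$ whose inner product with $h_j$ is $\delta$. Only term $j$ survives. If $\alpha_j\neq0$, every difference of $\psi$ of order $n-1$ vanishes, which makes $\psi$ a polynomial. Hence $\alpha=0$. So $\Theta_t\succeq\mu>0$ for large $t$, and (5) gives exponential decay.

*The finite network.* Choose $t_1=C\log N$ with $\lambda_{t_1}\le1/N$. Then $t_1\le t_*$, so Lemma 5 gives $\|\hat\theta_t-\theta_t\|\prec\epsilon$ on $[0,t_1]$ and $\|\hat f_{t_1}-f^*\|\prec\epsilon$.

By Claims 9 and 11 and Lemma 7, we have $A(\theta)A(\theta)^*\succeq\mu/2$ on the ball of radius $1/(C\Lambda)$ around $\theta_{t_1}$. While $\hat\theta_t$ stays in this ball, its residual decays exponentially. Its remaining path length is then at most $C\|\hat f_{t_1}-f^*\|\prec\epsilon$. Thus it never leaves the ball, and it converges to zero excess loss.

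The open loop moves by at most $C/N$ after $t_1$. Hence $\|\hat\theta_t-\theta_t\|\prec\epsilon$ for all $t$. Lemma 7 and Claims 8 and 11 hold on all of $\mathcal X$, and they give both bounds.

*(b)* This is a standard local argument; compare [COB19, BPV24]. The argument following (19), applied at $t=0$, shows that the part of $\Theta_0$ coming from the second component of $\phi$ is positive definite. By (3) and R1, this part is continuous in $\xi\in L^2$ at $\xi_0$. So $\Theta\succeq\mu>0$ on some $L^2$ ball around $\xi_0$. Inside that ball, (5) gives $\lambda_t\le\lambda_0e^{-\mu t}$ and path length at most $\lambda_0/\sqrt\mu$. For small $\lambda_0$ the flow stays in the ball, and $S\le\lambda_0/\mu$. ∎

## 6 Conclusions and Future Work

An integrable root loss lets a deep residual network follow its limit for all of training, with explicit rates in depth, width and embedding dimension. The passage to infinite time, Lemma 5, does not use the architecture. For another model trained with the squared loss, it suffices to control the open loop.

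Several questions remain.

- We assume Gaussian units, frozen embeddings and a fixed context length, and we do not treat normalization of the residual stream.
- The factor $e^{C\sqrt{\log N}}$ comes from the largest Gaussian unit and may be removable. We have not proved matching lower bounds for the terms $1/L$ and $D/N$.
- Our constants grow quickly with $S$ and the data dimension $k$, so burn-in times that grow with $k$ are not covered.
- For population losses, as in [GB26], the decay of $\mathcal L_t$ is a hypothesis. Verifying it for natural targets is open.
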